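# On the power of source code in synthesizing Skolem functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a first order formula and let an infinite computable structure vary. The Skolem functions of the formula may be synthesizable from a program for the structure, computable by querying the structure, or given once and for all by conditional terms with arbitrary distinct elements as parameters. We ask whether these possibilities differ, and answer the question for every finite vocabulary with equality.

For the notion of correctness used by Chakraborty and Akshay, the three coincide exactly when the vocabulary consists of constants, unary predicates and at most one unary function. These are also exactly the vocabularies for which synthesizability is decidable. Over every other vocabulary, some formula has Skolem functions that can be obtained from the program but not from queries. We also give the classification for the weaker requirement that Skolemization preserve truth. Under that requirement, the three possibilities coincide for all relational vocabularies as well.

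## 1 Introduction

In 1959, Kreisel, Lacombe and Shoenfield [11] proved a basic limit on what can be learned by reading a program. Suppose an algorithm returns a number for every program that computes a total function, and this number depends only on the function. Then the same number can be found by querying the function. Their theorem does not cover the search for a witness, since two programs for one object may lead to different witnesses. Computing Skolem functions is a search of this kind.

Chakraborty and Akshay [2] introduced two ways of obtaining the Skolem functions of a fixed formula in all computable structures. In their problem SkolemSynthesis, an algorithm receives the code of the structure. In a *uniform representation*, a single machine has oracle access to the structure. They show, by separate arguments, that both are impossible for $\exists x\,P(x)$, but do not compare the two notions. We ask: *does reading the code ever help?*

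The closest earlier work concerns problems with unique answers. Hoyrup and Rojas [9] showed that, for deciding or semi-deciding properties of a computable object, a program is worth exactly an oracle together with a bound on the length of a program. Chubb, Miller and Solomon [3] proved that a c.e. theory is model complete iff one oracle machine decides the elementary diagram of each of its countable models. Harrison-Trainor and Tan [8] settled the non-uniform version for complete theories. In synthesis, conditional terms were used by Jiang [10], and Hajdu et al. [5] give a calculus that finds a conditional term for a $\forall^*\exists$ specification whenever one exists. These works do not determine when conditional terms are as powerful as arbitrary synthesis algorithms.

We answer the following questions, for finite vocabularies with equality and infinite computable structures.

- **When can code be replaced by queries?** This is possible for all formulas exactly when the vocabulary has only constants, unary predicates and at most one unary function (Theorem 8). Over the other non-relational vocabularies, even a bound on program length does not replace the code (Theorem 3).
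- **When can queries be replaced by conditional terms?** Allowing arbitrary distinct elements as parameters, this is possible exactly for the vocabularies just described and the relational ones.
- **Can we decide whether a formula admits synthesis?** We can exactly when code can be replaced by queries.
- **What if Skolem functions need only be right when the formula is true?** Then conditional terms are as powerful as code for every relational vocabulary. The rest of the classification is unchanged.
- **Which quantifier prefixes allow code to help?** For the correctness notion of [2], and over a suitable vocabulary, exactly those in which some $\exists$ precedes some $\forall$ (Theorem 13).

## 2 Preliminaries

A vocabulary $\mathcal V$ is finite, its predicates have positive arity, and equality is always available. Structures have universe $\mathbb N$ unless stated otherwise. An *index* of a structure is a program that computes all its interpretations. We write $\{k\}$ for the $k$-th partial computable function. The statement $\{k\}(k)\ne b$ includes divergence.

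We call $\mathcal V$ *relational* if it has only predicates and constants. It is of *Rabin type* if it has only constants, unary predicates and at most one unary function. These are the vocabularies whose satisfiability problem is decidable [1, 14]. A vocabulary that is neither relational nor of Rabin type is *rich*.

**Skolem functions.** Let $\xi$ be a prenex formula with matrix $\varphi$. List its variables as $v_1,\dots,v_n$, with the $d$ free variables first and the others in prefix order. Existential variables are *outputs*, and all other variables are *inputs*. For $d\le i\le n$, let $\xi_i(v_1,\dots,v_i)$ result from deleting the quantifiers on variables up to $v_i$. Thus $\xi_d=\xi$ and $\xi_n=\varphi$.

A *system* assigns to each output a total function of the preceding inputs. A *play* of the system is an $n$-tuple whose outputs are given by these functions. The system is *correct* if every play satisfies
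$$\chi\ \equiv \bigwedge_{v_i\text{ an output}}(\xi_{i-1}\Rightarrow\xi_i).$$
This is the requirement of [2]. The system is *weakly correct* if every play satisfies $\chi\equiv(\xi\Rightarrow\varphi)$. The letter $\chi$ always refers to the notion under discussion. The two notions agree for the prefix $\exists^*\forall^*$, with any free variables.

**Conditional terms.** A *conditional term* is a finite case distinction with quantifier-free tests and with terms as values. It may use parameters $c_0,c_1,\dots$, which denote $0,1,\dots$. We will require correctness in all computable structures, so any distinct elements would serve equally well.

**Conditions and adversaries.** A *condition* is a finite set with a partial interpretation of $\mathcal V$, whose function values lie in the set. Inclusion of conditions or structures means inclusion of elements and of facts. Suppose a condition on $\{0,\dots,r\}$ embeds in a computable structure. A finite permutation then gives a computable copy that contains the condition literally, and its index can be found effectively. We use this without further comment.

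An *adversary* is an algorithm that builds increasing conditions on initial segments of $\mathbb N$ while going through $v_1,\dots,v_n$. It chooses a value for each input. At each output it waits for a value to be supplied, and meanwhile enlarges its condition. We require the following.

1. If it waits forever, the union of its conditions is a structure on $\mathbb N$.
2. If all outputs are supplied, it stops with a condition $\sigma$ and a tuple $p$ of the chosen and supplied values, such that $M\models\neg\chi(p)$ for some computable $M\supseteq\sigma$.

The adversary is *constructive* if it also returns an index of such an $M$.

**Lemma 1.** *Fix either notion of correctness. If there is an adversary, no oracle machine computes a correct system in every computable structure. If there is a constructive adversary, no algorithm obtains programs for a correct system from every index.*

*Proof.* Given an oracle machine, supply each output by running the machine on the inputs chosen so far. Answer a query once the current condition settles it. If the machine diverged, the adversary would build a computable structure on which it diverges. Hence all outputs arrive. The final $M$ agrees with all the answers given, so $p$ is a play in $M$ that violates $\chi$.

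Given an algorithm on indices, use the recursion theorem to define a program $e$ as follows. It runs the adversary. In parallel, it obtains outputs by running the algorithm on $e$ and applying the resulting programs to the chosen inputs. It reports facts from the growing condition and, if the adversary stops, from $M$. In either case $e$ is an index of a structure. Therefore all outputs arrive, $e$ is an index of $M$, and $p$ violates $\chi$. ∎

## 3 An illustrative example

The sentence $\exists y\exists z\,(y\ne z\wedge(P(y)\Leftrightarrow P(z)))$ is easy in every structure. Two of $c_0,c_1,c_2$ agree on $P$, and conditional terms can select them.

Now imagine a structure that lists true claims of the form "$\{k\}(k)\ne b$", with $b\in\{0,1\}$. The task is to name a $k$ about which no claim is listed. Queries do not suffice: whichever $k$ is named after finitely many of them, one of the two claims about $k$ is true and may appear later in the list.

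With the code of the structure, we can write a program $k$ that waits for a claim about itself and then falsifies it. All listed claims are true, so none is about $k$. This is the diagonal argument behind Post's creative sets [13]. Section 5 expresses the task in first order logic.

## 4 Problem statement

Fix a vocabulary and a notion of correctness. We consider three classes of prenex formulas.

1. $\xi\in\mathsf{Term}$ if one system of conditional terms is correct in every computable structure.
2. $\xi\in\mathsf{Unif}$ if one oracle machine computes a correct system in every computable structure. This is a uniform representation. The machine need halt only on computable structures.
3. $\xi\in\mathsf{Synth}$ if an algorithm maps every index of a structure to programs for a correct system. This is SkolemSynthesis with the formula fixed.

Clearly $\mathsf{Term}\subseteq\mathsf{Unif}\subseteq\mathsf{Synth}$. We ask when these inclusions are strict and when the classes are decidable.

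## 5 Separations and undecidability

**Describing computations.** We use a counter machine $H$ [12] with $\ell$ counters and an oracle $X\subseteq\mathbb N$. An instruction increments a counter, or tests it for zero and otherwise decrements it, or branches on whether its value is in $X$. Choose $H$ with start states $q_0,q_1,q_2$, to which no instruction leads, such that:

- from $q_b$ with counters $(k,0,\dots,0)$, where $b\in\{0,1\}$, it ignores $X$ and halts iff $\{k\}(k)=b$;
- from $q_2$ with zero counters, it halts iff $\{k\}(k)=X(k)$ for some $k$.

Let $\mathcal L$ have a unary function $s$ and binary predicates $R_1,\dots,R_m$. The first $\ell$ predicates record the counters. The others are used only in the form $R_i(u,u)$, as unary predicates $Z$ (zero), $O$ (oracle) and $Q_q$ for each state $q$. Put
$$\mathrm{Conf}_q(y,\bar u)\equiv Q_q(y)\wedge\bigwedge_{j\le\ell}R_j(y,u_j),\qquad \mathrm{Start}_b(y,a,x)\equiv Z(a)\wedge\mathrm{Conf}_{q_b}(y,x,a,\dots,a).$$

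Write $\bar u^{+j}$ for $\bar u$ with $u_j$ replaced by $su_j$. Let $\theta(y,\bar u)$ be the conjunction of $\neg Q_{\rm halt}(y)$ and the following clauses, for each instruction at a state $q$ that acts on counter $j$ and continues at $q'$ or $q''$.

- *Increment:* $\mathrm{Conf}_q(y,\bar u)\Rightarrow\mathrm{Conf}_{q'}(sy,\bar u^{+j})$.
- *Test:* $\mathrm{Conf}_q(y,\bar u)\wedge Z(u_j)\Rightarrow\mathrm{Conf}_{q'}(sy,\bar u)$, and $\mathrm{Conf}_q(y,\bar u^{+j})\Rightarrow\mathrm{Conf}_{q''}(sy,\bar u)$.
- *Oracle:* $\mathrm{Conf}_q(y,\bar u)\wedge O(u_j)\Rightarrow\mathrm{Conf}_{q'}(sy,\bar u)$, and the same clause with $\neg O$ and $q''$.

Let $\Theta\equiv\forall y\forall\bar u\,\theta$.

**Lemma 2.** *If $\mathrm{Start}_b(y,a,s^ka)$ holds in a model of $\Theta$, then $H$ does not halt from $q_b$ with counters $(k,0,\dots,0)$ and oracle $\{i\mid O(s^ia)\}$.*

*Proof.* By induction on $i$, if the $i$-th configuration is $(q,n_1,\dots,n_\ell)$, then $\mathrm{Conf}_q(s^iy,s^{n_1}a,\dots,s^{n_\ell}a)$ holds. Since $Q_{\rm halt}$ is empty, no configuration is halting. ∎

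We need some particular models of $\Theta$. Let $F$ be a finite set of pairs $(k,b)$ with $b\in\{0,1\}$ and $\{k\}(k)\ne b$. The structure $A_F$ consists of an $\omega$-chain of *numerals* and one further $\omega$-chain for each pair in $F$. The function $s$ is the successor on each chain, $Z=\{0\}$ and $O=\emptyset$. The $i$-th element of the chain for $(k,b)$ records the state and counters at step $i$ of the run from $q_b$ on $k$. Numerals have no state and have zero counters. Then $A_F$ is a computable model of $\Theta$, and $A_\emptyset\subseteq A_F$.

Let $X^*=\{k\mid\{k\}(k)=0\}$. With this oracle, $H$ does not halt from $q_2$. Let $A^*$ consist of the numerals alone, with $Z=\{0\}$ and $O=X^*$, and let numeral $i$ record step $i$ of this run. Then $A^*\models\Theta\wedge\mathrm{Start}_2(0,0,0)$.

In all these models we take each $R_i$ to be the graph of a total function $\rho_i$. For a unary predicate, let $\rho_i(u)$ be $u$ where it holds and $su$ elsewhere.

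**Rich vocabularies.** A rich vocabulary provides a term $f(u)$ and an atomic formula $E(u,v)$ in one of three ways.

- It has a unary function $f$ and a predicate $P$ of arity at least two. Put $E(u,v)\equiv P(u,v,\dots,v)$.
- It has two unary functions $f,g$. Put $E(u,v)\equiv(g(u)=v)$.
- It has a function $h$ of arity at least two. Put $f(u)=h(u,\dots,u)$ and $E(u,v)\equiv(h(u,fu,\dots,fu)=v)$.

We read $\mathcal L$-formulas in $\mathcal V$ through the definitions
$$D(u)\equiv E(u,u),\qquad su=f^{m+1}u,\qquad R_i(u,v)\equiv E(f^iu,v).$$
Define the quantifier-free formulas
$$\theta^D\equiv\big(D(y)\Rightarrow D(sy)\big)\wedge\Big(D(y)\wedge\bigwedge_jD(u_j)\Rightarrow\theta\Big),$$
$$\mathrm{Run}(y,a,x)\equiv D(y)\wedge\big(\mathrm{Start}_0(y,a,x)\vee\mathrm{Start}_1(y,a,x)\big).$$
If $\theta^D$ holds universally and $D$ is nonempty, then $D$ is a model of $\Theta$.

Conversely, each model $A$ above is the $D$-part of a $\mathcal V$-structure $A^\sharp$ on $A\times\{0,\dots,m\}$. Put $f(a,i)=(a,i+1)$ for $i<m$, and $f(a,m)=(sa,0)$. Let $E$ be the graph of the function $g$ with $g(a,0)=(a,0)$ and $g(a,i)=(\rho_i(a),0)$ for $i\ge1$. In the third case, let $h(u,v,\dots)$ be $f(u)$ if $v=u$ and $g(u)$ otherwise. This gives the required $E$ because $f$ has no fixed point.

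Unused predicates are empty, unused functions are first projections, and constants denote $(0,0)$. We identify $a$ with $(a,0)$ and enumerate the universe computably. Note that $A_\emptyset^\sharp\subseteq A_F^\sharp$.

**Theorem 3.** *Over every rich vocabulary, some formula with prefix $\exists\forall^*$ lies in $\mathsf{Synth}\setminus\mathsf{Unif}$, for both notions of correctness. An oracle machine fails even if it is also given an upper bound on the length of some index of the structure.*

*Proof.* Let
$$\xi(a)\equiv\exists x\forall y\forall\bar u\,\big(\theta^D(y,\bar u)\wedge D(a)\wedge Z(a)\wedge D(x)\wedge\neg\mathrm{Run}(y,a,x)\big).$$
Given an index of $M$ and an element $a$, the recursion theorem effectively yields a program $k$ with the following behaviour. It searches $M$ for $y\in D$ and $b\in\{0,1\}$ with $\mathrm{Start}_b(y,a,s^ka)$, and returns the first $b$ found. We output $x=s^ka$.

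Suppose $\xi(a)$ is true. Then $D$ is a model of $\Theta$ containing $a$ and $x$. If $\mathrm{Run}(y,a,x)$ held for some $y$, the search would succeed and give $\{k\}(k)=b$, contrary to Lemma 2. So $x$ is a witness, and $\xi\in\mathsf{Synth}$.

Now run a supposedly correct oracle machine on $A_\emptyset^\sharp$ with $a=0$. It must return a numeral $k$. Choose $b$ with $\{k\}(k)\ne b$, and take a copy of $A^\sharp_{\{(k,b)\}}$ that keeps $0$, $k$ and the finite part read by the machine in place. In this copy $k+1$ is a witness and $k$ is not, yet the machine returns $k$.

If the machine is also given a large bound $\beta$, the same construction describes the copy by a program depending only on $\beta$ and $b$. In a standard programming system this program has length $O(\log\beta)$. For large $\beta$ the bound is therefore valid for both structures, and the machine still fails. ∎

**Corollary 4.** *Over a suitable finite vocabulary, some sentence with prefix $\exists\forall$ lies in $\mathsf{Synth}\setminus\mathsf{Unif}$.*

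*Proof.* Use a constant $a$, unary functions $s,\pi,\rho_1,\dots,\rho_\ell$, and unary predicates $Z,O,Q_q$. Let $D$ be true everywhere, and read $R_j(y,u)$ as $\rho_j(y)=u$ for $j\le\ell$. Replace $\theta^D$ by $\pi(sy)=y$ together with all instances of $\theta$ in which each $u_j$ is $\rho_j(y)$ or $\pi(\rho_j(y))$.

These instances suffice for Lemma 2. They hold in $A_F$ when $\pi$ is the predecessor on each chain, fixing first elements. The proof of Theorem 3 now applies. ∎

The next separation uses the classical fact that finitely many universal axioms can exclude all computable models, as in Hanf's tilings [7].

**Theorem 5.** *Over every rich vocabulary, some existential formula lies in $\mathsf{Unif}\setminus\mathsf{Term}$, for both notions of correctness.*

*Proof.* Let
$$\xi(a)\equiv\exists y\exists\bar u\,\neg\big(\theta^D(y,\bar u)\wedge D(a)\wedge\mathrm{Start}_2(a,a,a)\big).$$
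In a computable structure, the set $X=\{i\mid O(s^ia)\}$ has a characteristic function $\{k\}$, so $H$ halts from $q_2$ with oracle $X$. By Lemma 2, $\xi(a)$ is true for every $a$. Exhaustive search shows that $\xi\in\mathsf{Unif}$.

In $(A^*)^\sharp$, however, $\xi(0)$ is false. Evaluate any proposed conditional terms there at $a=0$. A finite condition determines their values and the falsity of the matrix at these values. Extend this condition to any computable structure. There $\xi(0)$ is true, and the terms fail. ∎

**Relational vocabularies.** Let $\mathcal V$ be relational, with a predicate $P$ of arity at least two. Define $E(u,v)\equiv P(u,v,\dots,v)$ and $D(u)\equiv E(u,u)$. For $1\le i\le m+1$, let $R_i(u,v)$ now be the existential formula saying that $u,v\in D$ and that some $E$-walk from $u$ to $v$ has exactly $i$ interior vertices, all outside $D$. Define $\mathrm{Run}$ as before. Let the sentence $\Gamma$ say that:

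- $E$ is a linear order on $D$ with a least element, which is the only element satisfying $Z$;
- $R_{m+1}$ is the graph of a total function $s$ on $D$, which gives the immediate successor;
- $\Theta$ holds in $D$.

Each $A_F$ gives a computable model $A_F^\flat$ of $\Gamma$. Order its chains one after another, numerals first, and let $E$ be this reflexive order. For each pair in $R_i$, where $R_{m+1}$ is the graph of $s$, add a directed path through $i$ new vertices without loops. Let $P$ depend only on its first two arguments, let other predicates be empty, and let constants denote $0$. The numerals form a substructure $(\mathbb N,\le)$ of every $A_F^\flat$.

**Theorem 6.** *Over every relational vocabulary not of Rabin type, $\mathsf{Unif}\ne\mathsf{Synth}$ for the correctness notion of [2].*

*Proof.* Put
$$C(x)\equiv\Gamma\wedge D(x)\wedge\forall u\,\big(D(u)\wedge E(u,x)\Rightarrow\exists y\exists a\,\mathrm{Run}(y,a,u)\big).$$
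We first compute, from an index of $M$, an element $x$ with $\neg C(x)$. The recursion theorem gives a program $k$ that searches for an $R_{m+1}$-chain $u_0,\dots,u_k$, an element $y$ and a bit $b$ with $\mathrm{Start}_b(y,u_0,u_k)$, and returns $b$. All these conditions are existential, so the search is effective.

Suppose $C(x)$ holds and $x$ has at least $k$ strict predecessors in $D$. If $a$ is the least element, then $E(s^ka,x)$, so the search succeeds. This contradicts Lemma 2.

Now inspect the elements $0,\dots,k$ of $M$. If one lies outside $D$, take it as $x$. Otherwise, if $E$ orders them linearly, take the largest. In the remaining case $\Gamma$ fails, and we take $0$. In every case $C(x)$ is false.

Let $\xi$ be the prenex form of
$$\exists x\forall z\exists w\,\big(z\ne x\wedge w\ne x\wedge\neg D(w)\wedge C(x)\big),$$
with the quantifiers of $C$ placed after $\exists w$. Choose $x$ as above and give every later output the value $x$. The sentence $\xi_0$ is false, since $z$ may equal $x$. The formula $\xi_2$ is false because $C(x)$ is, and every later $\xi_i$ is false because $w=x$. So the system is correct, and $\xi\in\mathsf{Synth}$.

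Run an oracle machine on $(\mathbb N,\le)$ to obtain $x$, and then $w$ for $z=x+1$. Choose $F$ containing a pair $(k,b)$ for every $k\le x$. Take a copy of $A_F^\flat$ that keeps $x,z,w$ and the finite part read by the machine in place. There $C(x)$ holds and some element lies outside $D$, so $\xi_2(x,z)$ is true. But $w\in D$, so $\xi_3(x,z,w)$ is false. ∎

This sentence is false in every structure. The separation relies on the requirement of [2] that each Skolem function be right on all its arguments. Proposition 12 shows that this reliance is unavoidable.

**Theorem 7.** *If $\mathcal V$ is not of Rabin type, none of $\mathsf{Term}$, $\mathsf{Unif}$ and $\mathsf{Synth}$ is decidable, for either notion of correctness.*

*Proof.* In the rich case, put $M_0=A_\emptyset^\sharp$ and $\alpha(w)\equiv D(w)\wedge Q_{q_0}(w)$. In the relational case, put $M_0=(\mathbb N,\le)$ and $\alpha(w)\equiv\neg D(w)$. In both cases $\alpha$ is quantifier-free and false throughout $M_0$.

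Let $\gamma_k$ say that $D$ is a model of $\Theta$ containing $y,a'$ with $\mathrm{Start}_0(y,a',s^ka')$. Let $\eta_k(a)$ be the prenex form of $\exists w\,(w\ne a\wedge\alpha(w)\wedge\gamma_k)$, with $\exists w$ first.

If $\{k\}(k)=0$, then $\gamma_k$ is unsatisfiable. Setting every output to $a$ shows that $\eta_k\in\mathsf{Term}$.

Otherwise, an adversary builds $M_0$, chooses arbitrary inputs, and waits until its condition contains the whole play. It then passes to $A^\sharp_{\{(k,0)\}}$ or $A^\flat_{\{(k,0)\}}$, where $\eta_k(a)$ is true and the supplied $w$ fails $\alpha$. By Lemma 1, $\eta_k\notin\mathsf{Synth}$. ∎

## 6 Necessary and sufficient conditions for dispensing with code

We now show that no further separations occur.

**Theorem 8.** *For a finite vocabulary with equality, the three classes are related as follows.*

| Vocabulary | Correctness as in [2] | Weak correctness | Membership |
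|---|---|---|---|
| Rabin type | $\mathsf{Term}=\mathsf{Unif}=\mathsf{Synth}$ | $\mathsf{Term}=\mathsf{Unif}=\mathsf{Synth}$ | decidable |
| Other relational | $\mathsf{Term}=\mathsf{Unif}\subsetneq\mathsf{Synth}$ | $\mathsf{Term}=\mathsf{Unif}=\mathsf{Synth}$ | undecidable |
| Rich | $\mathsf{Term}\subsetneq\mathsf{Unif}\subsetneq\mathsf{Synth}$ | $\mathsf{Term}\subsetneq\mathsf{Unif}\subsetneq\mathsf{Synth}$ | undecidable |

Section 5 proves the strict inclusions and the undecidability. Propositions 11 and 12 prove the rest. In both, we turn the absence of conditional terms into an adversary.

**Safe positions.** A *position* is a pair $(\sigma,p)$, where $\sigma$ is a condition and $p$ is a tuple of at most $n$ of its elements. Positions are taken up to renaming.

A *question* about $\sigma$ requests either a new element or one value that $\sigma$ leaves undefined. An *answer* is the condition with that element or value added. A function value may be an old element or one new element. Each question thus has finitely many answers.

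The *safe* positions form the least class closed under the following rules, each of which declares $(\sigma,p)$ safe.

- **(S1)** $|p|=n$, and $\chi(p)$ holds under every embedding of $\sigma$ in a computable structure.
- **(S2)** The next variable is an output, and $(\sigma,pb)$ is safe for some $b\in\sigma$.
- **(S3)** The next variable is an input, $(\sigma,pb)$ is safe for all $b\in\sigma$, and $(\sigma\cup\{b\},pb)$ is safe for a new element $b$.
- **(S4)** For some question, $(\sigma',p)$ is safe for every answer $\sigma'$.

**Lemma 9.** *(a) If $(\sigma,p)$ is safe and $\sigma\subseteq\tau$, then $(\tau,p)$ is safe. (b) If the empty position is safe, then $\xi\in\mathsf{Term}$.*

*Proof.* (a) Use induction on the derivation. Rules (S1) and (S2) are immediate. For (S3), any choice outside $\sigma$ takes the role of the new element. For (S4), either $\tau$ already contains an answer, or we ask the same question about $\tau$, and each answer contains an answer for $\sigma$.

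(b) The derivation is a finite tree. In a given structure, follow it from the root, maintaining an embedding of the current condition and a term for each of its elements.

At (S3), compare the input with these terms. At (S4), meet a request for a new element by the first of $c_0,\dots,c_{|\sigma|}$ not yet in use. Settle any other question by an atomic test, or by comparing one new term with the old ones. At (S2), output the term for $b$.

Each output is thus a conditional term in the preceding inputs. Rule (S1) gives correctness. ∎

**Vocabularies of Rabin type.** We decide safety by quantifying over extensions of structures, an idea familiar from modal model theory [6]. We use Rabin's theorem [14] that the monadic second order (MSO) theory of the tree $\mathbb N^*$, with its prefix and lexicographic orders, is decidable.

**Lemma 10.** *For vocabularies of Rabin type, safety is decidable, uniformly in $\xi$. From an unsafe $(\sigma,p)$ with $|p|=n$, one can compute an index of some $M\supseteq\sigma$ with $M\models\neg\chi(p)$.*

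*Proof.* In this proof, structures have arbitrary countably infinite universes.

*Step 1: coding structures in the tree.* A *code* consists of sets $S\subseteq A$ of non-root nodes, subsets of $A$ for the predicates, and elements of $A$ for the constants. We require that:

- $A$ is infinite, and every node has infinitely many children outside $A$;
- each of $A$ and $S$, with the root added, is closed under taking parents;
- $S$ contains all depth-one nodes of $A$, and each node of $S$ has at most one child in $S$.

The function $f$ sends a node of $A\setminus S$ to its parent. It sends a node of $S$ to its child in $S$ if there is one, and otherwise to its depth-one ancestor, possibly itself. All this is MSO-definable. If $\mathcal V$ has no unary function, we take $f$ to be the identity throughout.

Every countable extension $B$ of a coded structure $A$ is isomorphic over $A$ to a coded structure. To see this, consider each component of the graph of $f$ that misses $A$. Choose an element of it, on the cycle if there is one, and lay its forward orbit along a new branch of $S$. Every remaining element has an iterate that is already placed. By induction on the distance to that iterate, place it as a child of its image, outside $S$. Always leave infinitely many children of each node unused.

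Starting from no nodes, the same construction codes every structure. Hence MSO logic on the tree can quantify over all structures and over their extensions.

In particular, it is decidable whether a sentence with additional constants has an infinite model. Henkin's construction is therefore effective, and it yields an index of such a model when one exists. Applied to the diagram of $\sigma$ together with $\neg\chi(p)$, this proves the second assertion. It also shows that (S1) is unchanged if "computable" is replaced by "countably infinite".

*Step 2: describing safety.* Define $W(A,p)$ by downward induction on $|p|$.

- If $|p|=n$, it says that $B\models\chi(p)$ for every $B\supseteq A$.
- If an output is next, it says that $W(A,pb)$ for some $b\in A$.
- If an input is next, it says that $W(B,pb)$ for all $B\supseteq A$ and $b\in B$.

We claim that $(\sigma,p)$ is safe iff $W(A,p)$ holds for every $A\supseteq\sigma$. By Step 1 the latter is an MSO sentence, so the claim finishes the proof. The forward direction is an induction on (S1)–(S4). For (S4), note that every $A\supseteq\sigma$ contains some answer.

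For the converse, call $(A,p)$ *bad* if $(\tau,p)$ is unsafe for every condition $\tau\subseteq A$ containing $p$. Badness is expressed by a set of universal formulas in $p$, one excluding each safe position. Every unsafe position extends to a bad pair: ask all questions in a fair order, always choose an unsafe answer, and apply Lemma 9(a).

It remains to show, by downward induction, that a bad pair $(A,p)$ fails $W$.

- If $|p|=n$, every finite part of the diagram of $A$ is consistent with $\neg\chi(p)$. Compactness gives the required countable extension.
- If an output is next, every $(A,pb)$ is bad, by (S2).
- If an input is next, (S3) extends each $(\tau,p)$ with $\tau\subseteq A$ to an unsafe $(\tau',pb)$, and hence to a bad pair. So the diagram of $A$, together with the formulas saying that $pb$ is bad, is finitely satisfiable. Compactness gives a bad $(B,pb)$ with $B\supseteq A$ countable. ∎

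**Proposition 11.** *For vocabularies of Rabin type and either notion of correctness, $\mathsf{Term}=\mathsf{Synth}$, and this class is decidable.*

*Proof.* If the empty position is safe, then $\xi\in\mathsf{Term}$. Otherwise, Lemma 10 lets an adversary maintain an unsafe position. It chooses inputs by (S3). While waiting, it asks questions in a fair order and takes unsafe answers. When an output $b$ arrives, it continues until $b$ belongs to its condition, and the new position is unsafe by (S2). At the end it computes an index by Lemma 10. Lemma 1 gives $\xi\notin\mathsf{Synth}$.

Membership in either class is thus equivalent to safety of the empty position. ∎

**Relational vocabularies.** Here we show that an adversary needs only finitely many facts about safety. The method goes back to Ramsey's decision procedure for universal sentences [15].

A *template* $t$ has finitely many *points*, including the values of the constants, and finitely many *blocks*. It determines each atomic fact from the points and blocks in which its arguments lie, together with the order and equality relations between arguments in the same block. Filling the blocks with linear orders gives a structure. We write $t[k]$ when each block has size $k$, and $t[\omega]$ when each has order type $\omega$.

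We use the following form of Ramsey's theorem.

> **(R)** Let $N_1,N_2,\dots$ be finite structures, each partitioned into the same points (including the constants) and the same number of ordered blocks, with all block sizes tending to infinity. Then there is a template $t$ such that each $t[k]$ embeds in some $N_j$, preserving points, blocks and order.

For a fixed $k$, this is the product Ramsey theorem [4], applied once for each pattern of arguments. There are finitely many templates with the given points and blocks, so one of them works for all $k$.

**Proposition 12.** *For relational vocabularies, $\mathsf{Term}=\mathsf{Unif}$ for both notions of correctness, and $\mathsf{Term}=\mathsf{Synth}$ for weak correctness.*

*Proof.* Let $\xi\notin\mathsf{Term}$, so that the empty position is unsafe. For a tuple $p$ of points, call $(t,p)$ unsafe if every $(t[k],p)$ is unsafe. By Lemma 9(a), every finite filling is then unsafe. By (S4), the empty position extends to an unsafe position with no undefined values. This is a template without blocks. From an unsafe $(t,p)$ we can proceed in three ways.

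*Choosing an input.* For each $k$, rule (S3) gives an unsafe choice $b_k$ over $t[2k+1]$. Fill in any undefined facts by (S4), keeping the position unsafe. If $b_k$ lies in a block, replace that block by $k$ of its elements on one side of $b_k$, and regard $b_k$ as a new point. Either one old point is chosen for infinitely many $k$, or (R) applies with one new point. We obtain an unsafe $(t',pb)$, where $t'$ extends $t$ by at most one point.

*Preparing to wait.* By (S4), each $t[k]$ has an unsafe total extension by $k$ new elements. Order these arbitrarily and apply (R). We obtain an unsafe $(t',p)$, where $t'$ extends $t$ by one block.

*Receiving an output $b$.* If $b$ is a point, then $(t,pb)$ is unsafe by (S2). If $b$ lies in a block, split that block into a left block, the point $b$ and a right block, obtaining $t'$. Since $t'[k]$ embeds in $t[2k+1]$, the pair $(t',pb)$ is unsafe by (S2) and Lemma 9(a).

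Fix all these choices in advance. There are only $n$ variables, and an output matters only through the point or block containing it. The choices therefore form a finite table.

An algorithm with this table maintains a finite filling of the current template. Before each output it adds an empty block. It appends elements to that block until the output has been supplied and belongs to the condition. Its final position is unsafe, so it is an adversary. By Lemma 1, $\xi\notin\mathsf{Unif}$.

Now consider weak correctness, and suppose that $\xi\in\mathsf{Synth}$. We make this adversary constructive, which is a contradiction. For a template with one block, $t[\omega]$ is effectively interpretable in $(\mathbb N,<)$. Its elementary diagram is therefore decidable, uniformly in $t$.

*Claim. Let $\sigma$ be a finite substructure of a computable $M$, and let $M\models\xi(\bar z)$ with $\bar z$ in $\sigma$. Then $t[\omega]\models\xi(\bar z)$ for some template $t$ that extends $\sigma$ by one block.*

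By (R), choose $t$ so that every $t[k]$ embeds in $M$ over $\sigma$. Suppose $\xi(\bar z)$ is false in $t[\omega]$. A second adversary builds $t[\omega]$ and plays $\bar z$ for the free variables. At each universal variable $v_i$, it searches for a value that keeps $\xi_i$ false in $t[\omega]$. An output cannot turn a false $\xi_{i-1}$ into a true $\xi_i$.

The play $p$ therefore ends with $\varphi(p)$ false in a finite substructure $\tau\supseteq\sigma$. The adversary searches for an embedding of $\tau$ in $M$ over $\sigma$, which exists by the choice of $t$. This gives an index of a copy of $M$ that contains $\tau$ and satisfies $\xi(\bar z)\wedge\neg\varphi(p)$. By Lemma 1 this contradicts $\xi\in\mathsf{Synth}$, and the claim follows.

The first adversary ends with a finite structure $\sigma$ that embeds in a computable model of $\xi(\bar z)\wedge\neg\varphi(p)$, where $\bar z$ is the part of $p$ for the free variables. It can test the finitely many one-block templates over $\sigma$, and by the claim it finds one with $t[\omega]\models\xi(\bar z)$. Since $\varphi$ is quantifier-free, $\varphi(p)$ remains false there. Returning an index of $t[\omega]$ makes the adversary constructive. ∎

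This completes the proof of Theorem 8.

## 7 Restricting the quantifier prefix

Functional synthesis is most often studied for $\forall^*\exists^*$ specifications. These are exactly the prefixes for which code never helps.

**Theorem 13.** *Use the correctness notion of [2], and fix a quantifier prefix. The classes $\mathsf{Unif}$ and $\mathsf{Synth}$ agree on formulas with this prefix over all finite vocabularies iff the prefix has the form $\forall^*\exists^*$.*

*Proof.* If some $\exists$ precedes some $\forall$, add vacuous quantifiers to the sentence of Corollary 4.

Conversely, let $\xi\in\mathsf{Synth}$ have prefix $\forall^*\exists^*$, with inputs $\bar x$ and outputs $\bar y$. Correctness means returning a solution of $\varphi(\bar x,\bar y)$ whenever one exists. Let $\sigma_N$ be the condition that $M$ induces on $\{0,\dots,N\}$.

Given $\bar x$, an oracle machine considers $N=\max\bar x,\ \max\bar x+1,\dots$ in turn. If a solution has all entries at most $N$, it returns the first such solution. If the diagram of $\sigma_N$ is inconsistent with $\exists\bar y\,\varphi(\bar x,\bar y)$, it returns zeros. This test is decidable, because a satisfiable existential sentence has a finite model of computably bounded size. Any answer the machine gives is correct.

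Suppose it diverges on some computable $M$ and some $\bar x$. An adversary builds $M$ and plays $\bar x$. Once the outputs arrive, it enlarges its condition to a $\sigma_N$ that determines that they are not a solution. It then finds a finite model of $\sigma_N$ containing a solution, and extends this model to a computable structure on $\mathbb N$. This adversary is constructive, contrary to Lemma 1. ∎

## 8 Conclusion

For the correctness notion of [2], reading the code of a structure helps in synthesizing Skolem functions over exactly those finite vocabularies whose satisfiability problem is undecidable. Over the remaining ones, synthesizability is decidable and conditional terms always suffice.

Our two separations use the code differently. In Theorem 6, an oracle and a bound on the length of an index are enough, since one can take the largest $k$ arising from programs within that bound. In Theorem 3 they are not. We leave open whether they are always enough over relational vocabularies.
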